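# A Low-Degree Barrier for the Error Scaling Laws of Noiseless Kernel Classification under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider noiseless classification of Gaussian features with capacity $\alpha$ and source $r$. For $r\le1$, Cui, Loureiro, Krzakala and Zdeborová predict that optimally regularized ridge classification has error exponent $\alpha r/(1+2\alpha r)$, and that the support vector machine (SVM) does better. We prove that this exponent is a barrier for a large family of nonlinear methods. Let a classifier output the sign of a polynomial of degree $D$ in the $n$ training labels, with coefficients depending arbitrarily on the training and test inputs. If $D^3=o(\log n/\log\log n)$, its misclassification error is at least $n^{-\alpha r/(1+2\alpha r)-o(1)}$. This holds on average over a Gaussian teacher with the power-law profile, and in the worst case over source balls of radius at least a constant times $D^{\alpha r}$. The exponent is sharp for every $r>0$: degree one attains it, with a logarithmic factor to spare. In contrast, any degree growing as a power of $n$ allows a strictly larger exponent.

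## I. Introduction and related work

The exponent of a scaling law determines how much data a given reduction in error costs. For kernel regression it is governed by the capacity $\alpha$ of the features and the source $r$ of the target [2, 3]. Cui et al. [1] extended this description to noiseless classification of Gaussian features. A non-rigorous analysis of self-consistent equations led them to the exponents

$$
a_{\rm SVM}=\frac{\alpha\min(r,\frac12)}{1+\alpha\min(r,\frac12)},\qquad a_{\rm ridge}=\frac{\alpha\min(r,1)}{1+2\alpha\min(r,1)}. \tag{1}
$$

The second is the exponent of a noisy problem, although the labels are exact. They suggest that misspecification is responsible, since a linear model is being fitted to binary values.

This explanation invites a repair. One could use a richer kernel that approximates the sign function, or let the features adapt to the labels over several rounds of training. We ask how far such changes can improve the ridge rate.

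### Related works

*Choice of the loss —* For isotropic inputs in dimension $p$, Aubin et al. [4] find errors of order $\sqrt{p/n}$ for the square loss and $p/n$ for the hinge loss. Taheri et al. [5] give lower bounds over convex losses when $n$ and $p$ are proportional. Like [1], these works study empirical risk minimization over a fixed linear model.

*Linear estimators —* Lower bounds in squared error for estimators linear in the responses are classical [6, 7]. They use convexity of the risk, which the misclassification error lacks. Kamath et al. [8] discuss a related obstacle to moving kernel lower bounds from squared loss to zero-one loss.

*Low-degree polynomials —* Schramm and Wein [9] bound the squared error of low-degree estimators. Diakonikolas et al. [10] obtain testing lower bounds against signs of low-degree polynomials. In both cases the degree is counted in all the observations. We restrict only the dependence on the labels.

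*Pseudorandomness —* Bounded independence fools halfspaces [11] and polynomial threshold functions [12]. Our labels are correlated through the teacher, and these correlations are what makes learning possible, so those theorems do not apply. We borrow from [13, 14] the idea that a polynomial becomes well behaved once most of its Gaussian input is fixed. Here the idea must be applied to polynomials of discontinuous functions of that input.

### Main contribution

Put $s=\alpha r$ and

$$
a=\frac{s}{1+2s}.
$$

In Section III we show that, under Gaussian design and for a Gaussian power-law teacher, every rule of degree $D$ in the labels has average error at least

$$
n^{-a}\exp\Big(-C\sqrt{D^3\log n\,\log\log n}\Big),
$$

provided $D^3=o(\log n/\log\log n)$. The same bound holds in the worst case over a source ball of radius $CD^s$. There is no restriction on the size of the coefficients or on computation, and the classifier need not be a halfspace in feature space. We know of no published lower bound specific to thresholds of nonlinear polynomials of the labels in this model.

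Section IV gives constructions on the other side. A rule of degree one has error $O(n^{-a}(\log n)^{-s/2})$, so the exponent is exact and some subpolynomial correction is necessary. Degree $n^{\gamma}$ improves the exponent for every $\gamma>0$.

## II. Setting

### A. Kernel classification

As in [1], the features are $\psi(x)\sim\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(k^{-\alpha})_{k\ge1}$ and $\alpha>1$. The label is $\operatorname{sign}(\theta^{\star\top}\psi(x))$, with $\operatorname{sign}0=1$.

We use whitened coordinates $z=\Sigma^{-1/2}\psi(x)$ and $\beta=\Sigma^{1/2}\theta^\star\in\ell^2$. The training inputs $z_1,\dots,z_n$ and the test input $z_0$ are then independent sequences of standard normal variables, and
$$y_i=\operatorname{sign}(\beta\cdot z_i).$$
A prediction $\hat y$ has error $\epsilon_g(\beta)=\mathbb P(\hat y\ne y_0\mid\beta)$.

### B. Source and capacity conditions

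Fix $r>0$. The teacher of [1] is $\beta_k=k^{-1/2-s}$. A lower bound over general rules cannot concern a single teacher, because a rule could have that teacher built in. We use two standard substitutes.

- The **Gaussian teacher** has independent coordinates $\beta_k\sim\mathcal N(0,k^{-1-2s})$ and is independent of the inputs.
- The **source ball** $\Theta_R$ consists of the nonzero teachers with $\theta^{\star\top}\Sigma^{1-2r}\theta^\star\le R^2\,\theta^{\star\top}\Sigma\theta^\star$. Equivalently, $\sum_kk^{2s}\beta_k^2\le R^2\|\beta\|^2$.

Constants $C,c>0$ depend only on $s$ and may change from line to line.

### C. Degree in the labels

A rule has **degree $D$** if

$$
\hat y=\operatorname{sign}\Big(\sum_{S\subset\{1,\dots,n\},\ |S|\le D}p_S(z_0,z_1,\dots,z_n)\prod_{i\in S}y_i\Big) \tag{2}
$$

for some measurable real functions $p_S$. These may also depend on $n,\alpha,r$ and on independent randomness.

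Degree one includes ridge classification with any kernel, early-stopped kernel least squares and nearest-neighbour votes, whenever the tuning does not use the labels.

Higher degrees include feature learning. Suppose a model's output and its loss on each sample are polynomials of degree at most $k$ in the trainable weights. A gradient step turns weights of degree $D'$ in the labels into weights of degree at most $(k-1)D'+1$. Hence $t$ steps give a rule of degree at most $k^t$, if the initialization and step sizes do not use the labels. Ratios of polynomials with nonvanishing denominator are also covered, since a ratio has the sign of the product.

## III. Low-degree classification

Throughout this section and Appendices A and B, $D=D_n\ge1$ satisfies

$$
D^3\log\log n=o(\log n), \tag{3}
$$

and $n$ is sufficiently large.

### A. Local moment inequalities

Our main tool concerns polynomials in the signs of weakly correlated Gaussians. Set

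$$
L=\log n,\qquad m=\Big\lceil e^{\sqrt{DL\log L}}\Big\rceil,\qquad \rho=m^{-1/3}. \tag{4}
$$

By (3), $m^{O(D)}=n^{o(1)}$.

Let $p(y)=\sum_Sp_S\prod_{i\in S}y_i$ be multilinear. Write $|p|_1=\sum_S|p_S|$, and let $\partial_Sp$ be its derivative in the variables of $S$. For $u\in\mathbb R^n$ and $y_i=\operatorname{sign}u_i$, define

$$
F=p(y),\qquad F_S=(\partial_Sp)(y),\qquad V_t=\sum_SF_S^2\,\mathbf 1\{|u_i|\le t\text{ for all }i\in S\}. \tag{5}
$$

The sum includes $S=\emptyset$. Thus $V_t$ adds to $F^2$ the sensitivity of $F$ to the labels that are within distance $t$ of flipping.

**Proposition 1.** *Let $w,v_1,\dots,v_n$ be jointly Gaussian, centered and of unit variance. Suppose that $|\mathbb Ev_iv_l|\le\rho$ for $i\neq l$, and that $\vartheta=(\mathbb Ewv_i)_{i\le n}$ has Euclidean norm at most $\rho$. Let $u_i=c_i+v_i$ with arbitrary real $c_i$. If $p$ has degree at most $D$ and $|p|_1\le1$, then*

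$$
\mathbb EV_{1/L}\le K\|F\|_2^2+\eta, \tag{6}
$$
$$
\|F\|_4^2\le K\,\mathbb EV_{2L}+\eta, \tag{7}
$$
$$
|\mathbb E\,wF|\le K\|\vartheta\|\,\|F\|_2+\eta, \tag{8}
$$

*where $\eta=n^{-20D}$ and $K=m^{O(D)}$, with an absolute implied constant.*

The proof is in Appendix A. The covariance of $v$ may have rank as small as about $m=n^{o(1)}$, so the labels can be very far from jointly independent.

### B. Decay rates

**Theorem 2.** *Assume (3). There is $C=C(s)$ such that, for all large $n$, every rule of degree $D$ satisfies*

$$
\mathbb E\,\epsilon_g(\beta)\ \ge\ n^{-a}\exp\Big(-C\sqrt{D^3\log n\,\log\log n}\Big) \tag{9}
$$

*for the Gaussian teacher. The same lower bound holds for $\sup_{\beta\in\Theta_R}\epsilon_g(\beta)$ whenever $R\ge CD^s$.*

The proof is in Appendix B, and we outline it here. We isolate one Gaussian component $w$ of the teacher that moves the test margin by $n^{-a-o(1)}$ and barely moves the training margins. Near the decision boundary, the test label is $\operatorname{sign}w$. By (8), the score $F$ is almost uncorrelated with $w$.

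This alone does not bound the misclassification error. The score could have the right sign almost always and compensate with very large values on a rare event. To exclude this, we reveal the teacher in stages of decreasing amplitude. The right side of (7) at one stage averages to the left side of (6) at the preceding stage, up to the factor $K$. A pigeonhole argument then finds a stage at which the conditional $L^4$ and $L^2$ norms of $F$ are comparable. At that stage, small correlation forces wrong signs.

### C. Comparison to the ridge and SVM rates

For $r\le1$ we have $a=a_{\rm ridge}<a_{\rm SVM}$. In this range, no rule covered by Theorem 2 improves the ridge exponent predicted in (1). Removing the misspecification by changing the kernel does not help, and neither does any fixed number of polynomial feature-learning steps.

For $r>1$ we have $a>a_{\rm ridge}$, and the next section shows that degree one already closes this difference. For every $r$, the barrier satisfies $a<1/2$. The predictions (1) serve only for comparison, and no proof below uses them.

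## IV. Achievable rates

We state upper bounds in terms of

$$
R(\beta)^2=\sup_{j\ge1}\ j^{2s}\sum_{k\ge j}\beta_k^2\big/\|\beta\|^2\ \ge1 .
$$

The quantity $R(\beta)$ is finite for the teacher of [1] and is at most $R$ on $\Theta_R$. It has finite mean for the Gaussian teacher (Appendix C).

**Theorem 3.** *In the model of Section II, for all large $n$, there are rules with the following guarantees for every nonzero $\beta$.*

1. *A rule of degree one has $\epsilon_g(\beta)\le CR(\beta)\,n^{-a}(\log n)^{-s/2}$.*
2. *For each $1\le D\le n/2$, a rule of degree $D$ has $\epsilon_g(\beta)\le CR(\beta)\,n^{-a}D^{-a^2/2}$.*
3. *A rule of unrestricted degree has $\epsilon_g(\beta)\le CR(\beta)\,(\log n/n)^{s/(1+s)}$.*

The proof is in Appendix C. Parts 1 and 2 combine the averaging estimator [15] with control variates fitted on a separate subsample, a standard Monte Carlo device [16]. Part 3 is a direct consequence of Vapnik–Chervonenkis theory. We include it so that the separation between low and high degree is unconditional.

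For the Gaussian teacher, Theorem 2 and part 1 give

$$
\inf_{\text{rules of degree }D}\mathbb E\,\epsilon_g(\beta)=n^{-\frac{\alpha r}{1+2\alpha r}+o(1)}\qquad\text{whenever (3) holds.}
$$

At any fixed degree, reaching error $\epsilon$ therefore takes $\epsilon^{-2-1/s+o(1)}$ samples. Without the restriction, $\epsilon^{-1-1/s+o(1)}$ samples suffice.

## V. Remarks for real data-sets

Table I of [1] reports $r<1/2$ for all four of its experiments. With the RBF kernel, its estimates give $s\approx0.40$ for Fashion MNIST and $s\approx0.64$ for MNIST. In Gaussian models with these coefficients, the low-degree exponents are $0.22$ and $0.28$, while unrestricted rules reach $0.28$ and $0.39$. Our proofs use the Gaussian design, so they do not establish a barrier for the images themselves.

## VI. Conclusion

For Gaussian features and a Gaussian power-law teacher, $\alpha r/(1+2\alpha r)$ is the optimal error exponent at every degree satisfying (3). The gap between ridge classification and the SVM predicted in [1] thus reflects a limit on how a classifier uses its labels, whatever its kernel.

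Degrees between roughly $(\log n)^{1/3}$ and $n^{o(1)}$ remain open. So do rules that combine several polynomial thresholds, such as selection among ridge classifiers by cross-validation.

## Appendix A: Proof of the local moment inequalities

### 1. Conventions and a replacement lemma

Put
$$J=\lceil400DL/\log m\rceil,\qquad\delta=n^{-100D}.$$
The letter $K$ denotes a factor $m^{O(D)}$ that may change from line to line. We write $X\simeq Y$ when $|X-Y|\le K\delta$. From (3) and (4),

$$
J\le L,\qquad L^J=m^{O(1)},\qquad(4D\rho)^J\le m^{-J/4}\le\delta,\qquad K\sqrt\delta\le\eta .
$$

Let $H_k$ be the orthonormal Hermite polynomials and $\varphi$ the standard normal density. We use two classical facts [18].

- *Hypercontractivity.* A polynomial $P$ of degree $k$ in a Gaussian vector satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$.
- *Mehler's formula.* For jointly Gaussian standard normals $v,v'$ with correlation $\varrho$, one has $\mathbb E[H_k(v)\mid v']=\varrho^kH_k(v')$.

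For functions of one variable, write $f\sim\tilde f$ if $\int(f-\tilde f)q\varphi=0$ for every polynomial $q$ of degree less than $J$. Set $v_0=w$.

**Lemma A.1.** *Let $T\subset\{0,\dots,n\}$ with $|T|\le4D$. Suppose that $f_i\sim\tilde f_i$ for $i\in T$, and that all these functions have $L^{8D}(\varphi)$ norm at most $m^{O(1)}$. Then*
$$\mathbb E\prod_{i\in T}f_i(v_i)\simeq\mathbb E\prod_{i\in T}\tilde f_i(v_i).$$

*Proof.* Replace the factors one at a time. Fix $i\in T$ and let $T'=T\setminus\{i\}$. The covariance of $v_{T'}$ has least eigenvalue at least $1-4D\rho\ge1/2$. Hence $\mathbb E[v_i\mid v_{T'}]$ has variance at most $8D\rho^2\le(4D\rho)^2$. Since $f_i-\tilde f_i$ has no Hermite component below degree $J$, Mehler's formula gives
$$\big\|\mathbb E[(f_i-\tilde f_i)(v_i)\mid v_{T'}]\big\|_2\le\delta\|f_i-\tilde f_i\|_2 .$$
By Hölder's inequality, the product of the other factors has $L^2$ norm at most $K$. Cauchy–Schwarz finishes the proof. ∎

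We apply the lemma monomial by monomial. The errors always sum to at most $K\delta$, because $|\cdot|_1$ is submultiplicative and

$$
\sum_S|\partial_Sp|_1\le2^D|p|_1\le2^D. \tag{A1}
$$

Since $|F_S|\le1$, (A1) also gives $V_t\le\sum_SF_S^2\le2^D$.

### 2. A reduction and auxiliary functions

Let $\Omega=\{\max_{1\le i\le n}|v_i|\le L-1\}$. Then $\mathbb P(\Omega^c)\le\delta^2$. On $\Omega$, an index with $|c_i|>L$ has $y_i=\operatorname{sign}c_i$ and $|u_i|>1$, and every other index has $|u_i|\le2L$.

Substitute $\operatorname{sign}c_i$ for each variable with $|c_i|>L$. This does not increase $|p|_1$. On $\Omega$ it leaves $F$ and $V_{1/L}$ unchanged, and the new sum $\sum_SF_S^2$ is at most the old $V_{2L}$. All these quantities are bounded by $2^D$.

We may therefore assume that every $|c_i|\le L$. It suffices to prove (6)–(8) with additive errors $K\sqrt\delta$, and with $\sum_SF_S^2$ in place of $V_{2L}$.

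Regard $y_i$ and $\iota_i=\mathbf 1\{|u_i|\le1/L\}$ as functions of $v_i$. Let $\bar y_i$ be the Hermite expansion of $y_i$ up to degree $J$, so that $\bar y_i\sim y_i$. By hypercontractivity, $\bar y_i$, $\bar y_i^2$ and the derivative $\bar y_i'$ satisfy the norm condition of Lemma A.1. The bound $|H_k(x)|\le(|x|+\sqrt k)^k$ gives $|\bar y_i|\le m^{O(1)}$ on $\Omega$.

**Lemma A.2.** *There are functions $\chi_i,k_i$ with $|\chi_i|,|k_i|\le m^{O(1)}\iota_i$ and*
$$\chi_i\sim0,\qquad y_i\chi_i\sim\iota_i,\qquad k_i\sim\bar y_i' .$$

*Proof.* Drop the index. Let $I=\{x:|c+x|\le1/L\}$, and let $I^\pm$ be its halves, on which $y=\pm1$. Since $|c|\le L$, the density $\varphi$ varies by at most a factor $e^3$ on $I$.

Expansion in Legendre polynomials on $[0,1]$ shows that $\max_{[-1,1]}|q|\le e^{O(J)}\int_0^1|q|$ when $\deg q<J$. After rescaling,
$$\varphi(c)\max_I|q|\le m^{O(1)}\int_{I^\pm}|q|\varphi .$$
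Hence the functionals $q\mapsto\frac12\int_Iq\varphi$ and $q\mapsto2\varphi(c)q(-c)$ have norm at most $m^{O(1)}$ on these polynomials, viewed inside either space $L^1(I^\pm,\varphi)$.

By Hahn–Banach, the first functional is represented by a function $k^+$ supported on $I^+$, and also by a function $k^-$ supported on $I^-$. The second is represented by a function $k$ supported on $I^+$. All three are bounded by $m^{O(1)}$.

Put $\chi=k^+-k^-$. Then $\chi\sim0$ and $y\chi=k^++k^-\sim\iota$. Finally, for $\deg q<J$,
$$\int\bar y'q\varphi=\int\bar y\,(xq-q')\varphi=\int y\,(xq-q')\varphi=2\varphi(c)q(-c),$$
so $k\sim\bar y'$. ∎

For the functions $y,\bar y,\chi,\iota$, a set subscript denotes a product, as in $\chi_S=\prod_{i\in S}\chi_i$.

### 3. Proof of (6)

Let $X=\sum_S\chi_SF_S$, and recall that $F_S$ involves no label indexed by $S$.

In a monomial of $F\chi_SF_S$, each index $i\in S$ carries either $\chi_i\sim0$ or $y_i\chi_i\sim\iota_i$. Only the monomials of $F$ containing $S$ survive the replacement. Therefore
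$$\mathbb E\,FX\simeq\sum_S\mathbb E\,\iota_SF_S^2=\mathbb EV_{1/L}.$$

In $\chi_S\chi_TF_SF_T$, apply the same argument to the indices of the symmetric difference $S\triangle T$. This gives
$$\mathbb EX^2\simeq\sum_{S,T}\mathbb E\big[\chi_{S\cap T}^2\,\iota_{S\triangle T}\,F_{S\cup T}^2\big]\le K\,\mathbb EV_{1/L}.$$
For the inequality, use $\chi_i^2\le m^{O(1)}\iota_i$, and note that a set of size at most $D$ equals $S\cup T$ for at most $3^D$ pairs.

Set $Z=\mathbb EV_{1/L}+\delta$. Cauchy–Schwarz gives $Z\le K\|F\|_2\sqrt Z+K\delta$. Thus $Z\le K\|F\|_2^2+K\delta$, which proves (6).

### 4. Proof of (7)

Given $v$, let $\tilde{\mathbb E}$ denote integration against the signed product measure that gives $Y_i=\pm1$ the mass $(1\pm\bar y_i)/2$. It sends each multilinear monomial $Y_S$ to $\bar y_S$. On the cube, $p^4$ is a multilinear polynomial of degree at most $4D$ with $|p^4|_1\le1$. By Lemma A.1,
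$$\mathbb EF^4\simeq\mathbb E\,\tilde{\mathbb E}\,p(Y)^4 .$$
The variable $\tilde{\mathbb E}\,p(Y)^4$ has $L^2$ norm at most $K$, so $\Omega^c$ contributes at most $K\delta$.

Put $P_S=(\partial_Sp)(\bar y)$. Taylor's formula reads
$$p(Y)=\sum_SP_S\prod_{i\in S}(Y_i-\bar y_i).$$
Let $\xi_i=g_i^2-1$ for new independent standard normals $g_i$. Its first four moments are $0,2,8,60$. Since $\tilde{\mathbb E}(Y_i-\bar y_i)=0$, there is $B=m^{O(1)}$ such that, on $\Omega$,
$$|\tilde{\mathbb E}(Y_i-\bar y_i)^k|\le B^k\,\mathbb E\xi_i^k\qquad(0\le k\le4).$$
Expand the fourth power and compare term by term. On $\Omega$,
$$|\tilde{\mathbb E}\,p(Y)^4|\le\mathbb E_\xi\Big(\sum_S|P_S|B^{|S|}\prod_{i\in S}\xi_i\Big)^4\le K\Big(\sum_SP_S^2\Big)^2,$$
where the last step is hypercontractivity in $g$.

Each $P_S$ has degree at most $DJ$ in $v$. Minkowski's inequality and hypercontractivity in $v$ give

$$
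\|F\|_4^2\le K\sum_S\mathbb EP_S^2+K\sqrt\delta. \tag{A2}
$$

It remains to pass from $\bar y$ back to $y$. For a multilinear $q=\sum_Tq_Ty_T$ of degree at most $D$,
$$q(\bar y)^2=\sum_{T,T'}q_Tq_{T'}\,\bar y_{T\triangle T'}\,\bar y_{T\cap T'}^2 .$$
Use Lemma A.1 to replace $\bar y_{T\triangle T'}$ by $y_{T\triangle T'}$, and expand $\bar y_i^2=1+(\bar y_i^2-1)$. Up to an error $K\delta|q|_1^2$, this shows that $\mathbb E\,q(\bar y)^2$ equals
$$\mathbb E\sum_U\big((\partial_Uq)(y)\big)^2\prod_{i\in U}(\bar y_i^2-1).$$

Take $q=\partial_Sp$ and sum over $S$. Only sets $U$ disjoint from $S$ contribute, and each union $S\cup U$ occurs at most $2^D$ times. The product over $U$ is at most $K$ in absolute value on $\Omega$, and $\Omega^c$ again contributes at most $K\delta$. Hence
$$\sum_S\mathbb EP_S^2\le K\sum_S\mathbb EF_S^2+K\delta .$$
Together with (A2), this proves (7).

### 5. Proof of (8)

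Apply Lemma A.1, then Gaussian integration by parts, then Lemma A.1 again:
$$\mathbb E\,wF\simeq\mathbb E\,w\,p(\bar y)=\sum_i\vartheta_i\,\mathbb E\big[\bar y_i'\,(\partial_ip)(\bar y)\big]\simeq\sum_i\vartheta_i\,\mathbb E\big[k_iF_{\{i\}}\big].$$
By Lemma A.2 and Cauchy–Schwarz, the last sum is at most $K\|\vartheta\|(\mathbb EV_{1/L})^{1/2}$ in absolute value. The bound $\mathbb EV_{1/L}\le K\|F\|_2^2+K\delta$ proved above gives (8). This completes the proof of Proposition 1. ∎

## Appendix B: Lower bound for low-degree rules

Keep $L,m,\rho,J$ as above, and let $\Pi_k$ be the projection onto the first $k$ coordinates. For a constant $b$, set

$$
d=\Big\lceil(nm^{2bD})^{1/(1+2s)}\Big\rceil,\qquad Q_0=m^{-2}\big(m^{-1-2s}\Pi_m+d^{-1-2s}\Pi_d\big).
$$

**Proposition B.1.** *There are $b,b'>0$, depending only on $s$, with the following property. Let $\beta\sim\mathcal N(0,Q)$ be independent of the inputs, where $Q$ is diagonal, $Q\succeq Q_0$ and $\operatorname{tr}Q\le2+1/s$. For large $n$, every rule of degree $D$ satisfies*
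$$\mathbb P\big(\hat y\ne y_0,\ |\beta\cdot z_0|\le d^{-s}\big)\ge d^{-s}m^{-b'D}.$$

We prove this in subsections 1–4. Implied constants there depend on $s$ but not on $b$, which is fixed last.

### 1. Decomposition of the teacher

Let $\zeta=\Pi_dz_0/\|\Pi_dz_0\|$. Let $\Pi$ project onto the vectors that are supported on the first $m$ coordinates and orthogonal to $z_0$. With probability tending to one,

$$
\max_{0\le i\le n}z_i^\top Qz_i\le L^{3/2},\qquad \max_{1\le i,l\le n}\Big|\frac{z_i^\top\Pi z_l}{m}-\mathbf 1_{i=l}\Big|\le\frac\rho8,
$$
$$
\sum_{i=1}^n(\zeta\cdot z_i)^2\le2n,\qquad \tfrac12\sqrt d\le\|\Pi_dz_0\|\le2\sqrt d .
$$

The first bound follows from $\mathbb E\exp(z^\top Qz/(4\operatorname{tr}Q))\le\sqrt2$, a consequence of Jensen's inequality. By Bernstein's inequality, the second fails with probability at most $2n^2e^{-cm^{1/3}}$. The others are chi-squared bounds.

Fix inputs satisfying these conditions, and fix any internal randomness of the rule. The polynomial $p$ in (2) is now deterministic. If it is zero, replace it by $1$. Rescale it so that $|p|_1=1$. Define $F,F_S,V_t$ by (5), with $u_i=\beta\cdot z_i$.

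Put
$$\lambda=\frac{d^{-1/2-s}}m,\qquad\tau_j=\frac{m^{-1-s}}{2\,(8L^2)^{j-1}}\quad(1\le j\le J).$$
Then $\tau_J\ge m^{-O(1)}$ and $\lambda\sqrt n\le m^{-bD}$. Since $Q_0\succeq\sum_j\tau_j^2\Pi/m+\lambda^2\zeta\zeta^\top$, we can write

$$
\beta=\beta^{(0)}+\sum_{j=1}^J\tau_jg^{(j)}+\lambda w\zeta .
$$

Here the terms are independent centered Gaussians, with $g^{(j)}\sim\mathcal N(0,\Pi/m)$ and $w\sim\mathcal N(0,1)$. The test margin is

$$
\beta\cdot z_0=\beta^{(0)}\cdot z_0+\ell w,\qquad\ell=\lambda\|\Pi_dz_0\|\in\Big[\frac{d^{-s}}{2m},\frac{2d^{-s}}m\Big]. \tag{B1}
$$

Let $\mathcal G_j$ be generated by $\beta^{(0)},g^{(1)},\dots,g^{(j-1)}$. Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on it. The conditional covariance of $u_i$ and $u_l$ is
$$\Big(\sum_{k\ge j}\tau_k^2\Big)\frac{z_i^\top\Pi z_l}m+\lambda^2(\zeta\cdot z_i)(\zeta\cdot z_l).$$
For large $b$, the last term has absolute value at most $2\lambda^2n\le\rho\tau_J^2/8$. So the conditional standard deviations lie in $[\tau_j/2,2\tau_j]$, and the conditional correlations are at most $\rho$ in absolute value. The correlations with $w$ satisfy
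$$\|\vartheta\|\le2\lambda\sqrt{2n}/\tau_J\le m^{O(1)-bD}\le\rho .$$

Define $A_j=\mathbb E_jV_{\tau_j/(2L)}$ and $B_j=\mathbb E_jV_{4L\tau_j}$. Divide each $u_i$ by its conditional standard deviation and apply Proposition 1. Since $V_t$ increases with $t$,

$$
A_j\le K\,\mathbb E_jF^2+\eta,\qquad(\mathbb E_jF^4)^{1/2}\le KB_j+\eta, \tag{B2}
$$
$$
|\mathbb E_j\,wF|\le Km^{-bD}(\mathbb E_jF^2)^{1/2}+\eta. \tag{B3}
$$

The scales satisfy $4L\tau_j=\tau_{j-1}/(2L)$. Hence

$$
\mathbb E_{j-1}B_j=A_{j-1}\qquad(j\ge2). \tag{B4}
$$

### 2. A derivative that is never small

Choose $S^*$ to maximize $|p_S|(3n)^{|S|}$. There are at most $n^k$ sets of size $k$, so
$$1=|p|_1\le\tfrac32(3n)^D|p_{S^*}|,\qquad\sum_{T\supsetneq S^*}|p_T|\le|p_{S^*}|\sum_{k\ge1}3^{-k}=\tfrac12|p_{S^*}| .$$
Consequently $|F_{S^*}|\ge|p_{S^*}|/2\ge n^{-2D}$ for every label vector.

Consider the events
$$\mathcal W=\{|\beta^{(0)}\cdot z_0|\le\ell m^{-bD}\}\in\mathcal G_1,\qquad\mathcal E=\{|u_i|\le\tau_J/(2L)\text{ for all }i\in S^*\}.$$
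For every $j$,

$$
n^{-4D}\,\mathbb P_j(\mathcal E)\le A_j\le2^D. \tag{B5}
$$

Šidák's inequality [19] states that $\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$ for every centered Gaussian vector $X$. A centered Gaussian of variance at most $L^{3/2}$ lies in $[-t,t]$ with probability at least $t/L$ when $t\le1$. Therefore

$$
\mathbb P(\mathcal W)\ge\frac{\ell m^{-bD}}L,\qquad\mathbb P(\mathcal E\mid\mathcal W)\ge\kappa:=\Big(\frac{\tau_J}{2L^2}\Big)^D\ge m^{-O(D)}. \tag{B6}
$$

### 3. A scale with comparable moments

Let $\Lambda=4J/\kappa\le m^{O(D)}$. Given $\mathcal W$, each of the events
$$\{B_j>\Lambda A_{j-1}\}\quad(2\le j\le J),\qquad\mathcal E\cap\{\mathbb P_j(\mathcal E)<1/\Lambda\}\quad(1\le j\le J)$$
has probability at most $1/\Lambda$. For the first family, use (B4) and Markov's inequality. For the second, condition on $\mathcal G_j$.

Thus, given $\mathcal W$, with probability at least $\kappa/2$ the event $\mathcal E$ occurs and none of these events does. In that case (B5) puts every $A_j$ in $[n^{-5D},n^D]$. Some $j\ge2$ must then satisfy
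$$A_{j-1}\le n^{6D/(J-1)}A_j\le mA_j .$$

It follows that there is a deterministic $j$ for which the event
$$\mathcal H=\mathcal W\cap\{A_j\ge n^{-5D},\ B_j\le\Lambda mA_j\}\in\mathcal G_j$$
has $\mathbb P(\mathcal H\mid\mathcal W)\ge\kappa/(2J)$. Fix this $j$, and let $\|\cdot\|_q$ denote norms under $\mathbb P_j$. On $\mathcal H$, (B2) gives

$$
\|F\|_2\ge n^{-3D},\qquad\|F\|_4\le K_1\|F\|_2, \tag{B7}
$$

where $1\le K_1\le m^{O(D)}$ does not depend on $b$.

### 4. From moments to misclassification

Work on $\mathcal H$. Hölder's inequality and (B7) give $\|F\|_1\ge\|F\|_2/K_1^2$. Take $x=K_1^{-4}/4$ and use $\mathbb P(|w|\le x)\le x$ to get
$$\mathbb E_j|wF|\ge x\big(\|F\|_1-\sqrt x\,\|F\|_2\big)\ge\frac{\|F\|_2}{8K_1^6}.$$
For large $b$, (B3) and (B7) show that $|\mathbb E_j\,wF|\le\|F\|_2/(16K_1^6)$. Hence
$$\frac{\|F\|_2}{16K_1^6}\le2\,\mathbb E_j\big[|wF|\,\mathbf 1_{wF<0}\big]\le2\|F\|_2\,\|w\|_4\,\mathbb P_j(wF<0)^{1/4}.$$
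Therefore $\mathbb P_j(wF<0)\ge m^{-b_0D}$, for a constant $b_0$ independent of $b$.

Now fix $b\ge b_0+1$ large enough for the preceding steps. The event $\{m^{-bD}<|w|\le m/4\}$ fails with probability at most $2m^{-bD}$. When this event and $\mathcal W$ both hold, (B1) gives $y_0=\operatorname{sign}w$ and $|\beta\cdot z_0|\le d^{-s}$. If also $wF<0$, the rule errs. So, on $\mathcal H$,
$$\mathbb P_j\big(\hat y\ne y_0,\ |\beta\cdot z_0|\le d^{-s}\big)\ge\tfrac12m^{-b_0D}.$$
Multiply by $\mathbb P(\mathcal H)\ge\mathbb P(\mathcal W)\kappa/(2J)$, use (B1) and (B6), and average over the inputs. This proves Proposition B.1. ∎

### 5. Proof of Theorem 2

With $b,b'$ fixed, $d^{-s}m^{-b'D}\ge n^{-a}m^{-CD}$. By (4), this has the form of the right side of (9).

*Gaussian teacher.* Here $Q=\operatorname{diag}(k^{-1-2s})$ dominates $k^{-1-2s}\Pi_k$ for every $k$. Thus $Q\succeq Q_0$, and $\operatorname{tr}Q\le1+1/(2s)$. Proposition B.1 gives (9).

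*Source ball.* Take $k_0=\lceil4(b'+1)D\rceil$ and $Q=k_0^{-1}\Pi_{k_0}+Q_0$, whose trace is at most $2$. Write $\beta_k=Q_{kk}^{1/2}g_k$. Outside an event of probability at most $1/n$,
$$\sum_{k>k_0}k^{2s}\beta_k^2\le m^{-2}\Big(\frac1m\sum_{k\le m}g_k^2+\frac1d\sum_{k\le d}g_k^2\Big)\le\frac4{m^2}.$$
If also $\|\beta\|\ge1/m$, then $\beta\in\Theta_R$ for every $R\geq(k_0^{2s}+4)^{1/2}$. This threshold is at most $CD^s$.

It remains to discard teachers of small norm. The variable $k_0\|\beta\|^2$ dominates a chi-squared variable with $k_0\ge4$ degrees of freedom. Hence $\mathbb E\|\beta\|^{-2}\le2$, and Chernoff's bound gives $\mathbb P(\|\beta\|<1/m)\le(\sqrt e/m)^{k_0}$. Integrating first over $z_0$ and then using Cauchy–Schwarz,
$$\mathbb P\big(\|\beta\|<1/m,\ |\beta\cdot z_0|\le d^{-s}\big)\le d^{-s}\,\mathbb E\frac{\mathbf 1\{\|\beta\|<1/m\}}{\|\beta\|}\le d^{-s}m^{-(b'+1)D}.$$

Subtract both exceptional probabilities from the bound of Proposition B.1. Since $a<1/2$, this leaves
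$$\sup_{\beta\in\Theta_R}\epsilon_g(\beta)\ge\mathbb P(\hat y\ne y_0,\ \beta\in\Theta_R)\ge\tfrac12d^{-s}m^{-b'D}.\qquad∎$$

## Appendix C: Achievable rates

For the Gaussian teacher, write $\beta_k=k^{-1/2-s}g_k$. Summing over dyadic blocks gives
$$R(\beta)^2\|\beta\|^2\le C\sup_{j\ge0}2^{-j}\sum_{k\le2^j}g_k^2 .$$
The supremum has finite mean, since these averages have mean one and summable standard deviations. Also $\mathbb E\|\beta\|^{-2}<\infty$. By Cauchy–Schwarz, $\mathbb ER(\beta)<\infty$.

We now prove Theorem 3. Fix a teacher, normalize $\|\beta\|=1$, and write $R=R(\beta)$ and $y(z)=\operatorname{sign}(\beta\cdot z)$. In this appendix $z^{(k)}$ is the $k$-th coordinate of $z$, and $d$ is a free parameter.

### 1. Control variates

We have $\mathbb E[y(z)z^{(k)}]=\sqrt{2/\pi}\,\beta_k$. Let $f_1,\dots,f_d$ be functions computed from the first half of the sample, and let $I$ index the second half. Define
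$$\hat\beta_k=\mathbb E_z[f_k(z)z^{(k)}]+\frac1{|I|}\sum_{i\in I}\big(y_i-f_k(z_i)\big)z_i^{(k)}\quad(k\le d),$$
and $\hat\beta_k=0$ for $k>d$. Predict $\operatorname{sign}(\hat\beta\cdot z_0)$.

The error of a halfspace is its angle to $\beta$ divided by $\pi$, which is at most $C\|\hat\beta-\sqrt{2/\pi}\,\beta\|$. The first $d$ coordinates of $\hat\beta$ are unbiased given the first half. Hence

$$
\epsilon_g(\beta)^2\le\frac Cn\sum_{k\le d}\mathbb E\big[(y-f_k)^2(z^{(k)})^2\big]+CR^2d^{-2s}. \tag{C1}
$$

With $f_k=0$ no splitting is needed, and $d=\lceil n^{1/(1+2s)}\rceil$ gives error at most $CRn^{-a}$ for every $n\ge1$. Call this the basic classifier.

### 2. A logarithmic gain at degree one

Let $l=\lfloor c\log n\rfloor$ and $\varpi_k=\log(1+(k/l)^{1+2s})$. Let $\mathcal N$ be the set of multi-indices $\nu$ with $\sum_k\varpi_k\nu_k\le l$. Then
$$|\mathcal N|\le e^l\prod_k(1-e^{-\varpi_k})^{-1}=e^l\prod_k\big(1+(l/k)^{1+2s}\big)\le e^{Cl}.$$
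Choose $c$ so that $|\mathcal N|\le n^{1/(2+4s)}$. These multi-indices involve only the first $k_1$ coordinates, for some $k_1\le|\mathcal N|$.

Let $\gamma_\nu$ be the coefficients of $y$ in the product Hermite basis $H_\nu$. The squared Hermite coefficients $\pi_j$ of the one-dimensional sign function satisfy $\pi_0=0$ and $\pi_j\le Cj^{-3/2}$ [18]. The Hermite addition formula gives
$$\gamma_\nu^2=\pi_{|\nu|}\binom{|\nu|}{\nu}\prod_k\beta_k^{2\nu_k}.$$
At total degree $j$, these weights are $\pi_j$ times a multinomial law. Under that law, $\sum_k\varpi_k\nu_k$ has mean $jW$, where
$$W=\sum_k\varpi_k\beta_k^2\le R^2\sum_{i\ge0}2^{-2si}\log\big(1+(2^{i+1}/l)^{1+2s}\big)\le CR^2l^{-2s}.$$
Markov's inequality yields
$$\sum_{\nu\notin\mathcal N}\gamma_\nu^2\le\sum_j\pi_j\min(1,jW/l)\le C\sqrt{W/l}\le CR\,l^{-s-1/2}.$$

Let $f=\sum_{\nu\in\mathcal N}\hat\gamma_\nu H_\nu$, where $\hat\gamma_\nu$ is the average of $y_iH_\nu(z_i)$ over the first half. Each average is unbiased with variance at most $C/n$. Therefore
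$$\mathbb E(y-f)^2\le CR\,l^{-s-1/2},\qquad\mathbb Ef^2\le C.$$

Take $f_k=0$ for $k\le k_1$ and $f_k=f$ for $k_1<k\le d$. The resulting rule has degree one. Put $G=\sum_{k_1<k\le d}((z^{(k)})^2-1)$. Since $y^2=1$ and $G$ is centered and independent of $f(z)$,
$$\mathbb E[(y-f)^2G]=-2\,\mathbb E[yfG]\le C\sqrt d .$$
Thus (C1) becomes
$$\epsilon_g(\beta)^2\le\frac Cn\big(k_1+\sqrt d+R\,d\,l^{-s-1/2}\big)+CR^2d^{-2s}.$$
The choice $d=\lceil n^{1/(1+2s)}\sqrt l\,\rceil$ proves part 1.

### 3. A polynomial gain at polynomial degree

Let every $f_k$ be the basic classifier $f$ trained on the first $D$ examples. Any function of $D$ binary labels is a polynomial of degree at most $D$. The score $\hat\beta\cdot z_0$ is such a function plus a linear function of the other labels, so the rule has degree $D$.

By Cauchy–Schwarz,
$$\mathbb E[(y-f)^2(z^{(k)})^2]\le C\,\mathbb P(f\ne y)^{1/2}\le CR\,D^{-a/2}.$$
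Taking $d=\lceil(nD^{a/2})^{1/(1+2s)}\rceil$ in (C1) proves part 2.

### 4. Unrestricted degree

Minimize the empirical misclassification error over homogeneous halfspaces in the first $d$ coordinates. This class has VC dimension $d$. Truncating $\beta$ shows that its best error satisfies $\epsilon^*\le CRd^{-s}$.

The Vapnik–Chervonenkis relative deviation inequality [17, Section 5.1] bounds the expected error of an empirical minimizer by $C(\epsilon^*+d\log n/n)$. The choice $d=\lceil(n/\log n)^{1/(1+s)}\rceil$ proves part 3. ∎
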